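\documentclass[10pt,reqno]{amsart}
\usepackage{amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Ob}{\mathcal{O}}
\newcommand{\Cl}{\mathcal{C}}
\newcommand{\Pt}{\mathcal{P}}
\newcommand{\co}{\{o\}^*}
\DeclareMathOperator{\conv}{conv}
\begin{document}
\title{Testing irrelevance when no observation is complete}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The conservative updating rule of de Cooman and Zaffalon assumes that, given the attributes of an object, the fact that some of them are missing is irrelevant to its class. They suggested that this assumption cannot be tested, because the attributes are hidden. Complete records are now known to make a test possible. We ask what happens when no record is complete and the missing data mechanism is otherwise arbitrary. The assumption turns out to be irrefutable for every number of classes exactly when the patterns of missing attributes satisfy a Kraft inequality. If there are many $m$-valued attributes, of which any $d$ or more are missing, then it is refutable exactly when the number of classes exceeds a colouring number $K_m(d)$. This number is $d+1$ for binary attributes, and we prove that it is $(m-1)^{d-O(\log d)}$ for $m\geq3$. We then show that incomplete records can even determine the class probabilities that the rule needs. We characterise the families of patterns for which this happens generically when there are enough classes. With $d$ or more attributes missing out of at least $16m^2d$, it happens if and only if there are more than $m^d$ classes.
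\end{abstract}

\keywords{Incomplete observations, conservative updating, outcome-independent missingness, testability, identification, polychromatic colourings.}
\maketitle

\section{Introduction}
A clinic has three binary tests, $A_1$, $A_2$ and $A_3$, for telling apart three diseases, $C=1,2,3$. Each patient is given only two of the tests, and we do not know how the doctors decide which one to omit. The disease always becomes known in the end. There are twelve possible records, such as $(0,1,\ast)$, and none of them is complete. Going through the files, you find that for each of the twelve, more than half of the patients had the disease with the same number as the omitted test. Could it still be that the doctors' choice says nothing about the disease beyond what the three results together would have said?

It could not. If it were so, the distribution of the disease given a record would be a mixture of its distributions given the two completions of that record. Each record that omits $A_i$ would then have a completion under which disease $i$ has probability greater than one half. Two records that omit the same test have no completion in common, and no completion can give probability greater than one half to two diseases. We would need twelve complete profiles, and there are only eight.

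The assumption we have just refuted is the \emph{irrelevance assumption} (MDI) of de Cooman and Zaffalon \cite{CZ}. They proposed it as an alternative to coarsening at random, which Gr\"unwald and Halpern \cite{GH} had shown to hold only in special circumstances, and they derived from it their \emph{conservative updating rule} for classification with missing attributes. Coarsening at random has no testable consequences on a finite space \cite{GLR}. At the end of \cite[Section~4]{CZ} it is suggested that MDI cannot be tested either, on the grounds that the full vector of attributes is never seen.

When some records are complete, these grounds do not apply, and much has since been learned about that case, where MDI goes by the name of \emph{outcome-independent missingness}. The complete records reveal the class probabilities of each profile, and one can check whether the incomplete records are mixtures of these; see d'Haultf{\oe}uille \cite{DH}, Sj\"olander and H\"agg \cite{SH}, and the recent account in \cite{Two}. Yang, Wang and Ding \cite{YWD} identify the entire joint distribution, provided that every profile may be completely observed and that a rank condition holds, which requires at least as many classes as profiles. Without complete records, there are results on testing whether data are missing completely at random \cite{BS}, and on identification from the shape of the observation probabilities \cite{MKS}. But we know of no study of MDI in the situation where the full vector of attributes really is always hidden. This is a common situation for expert systems, since nobody undergoes every medical test.

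Our example shows that the answer is delicate. We shall see that no data could have refuted MDI if there had been two diseases instead of three, or if the tests had had three outcomes instead of two. So when can incomplete observations refute the irrelevance assumption? And when it holds, can they tell us the probabilities that conservative updating needs?

After fixing notation in Section~\ref{sec:basic}, we take up the first question in Section~\ref{sec:refute}. A Kraft inequality describes exactly the families of patterns for which MDI is irrefutable whatever the number $k$ of classes. We then fix $k$, and consider $m$-valued attributes of which any $d$ or more are missing. Once there are enough attributes, MDI can escape refutation for only one reason: some prior makes conservative updating vacuous at every observation. Such priors exist for all numbers of attributes precisely when $k$ is at most a certain colouring number $K_m(d)$.

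In Section~\ref{sec:K} we find the rate of growth of this number. The value $K_2(d)=d+1$ is known from work on colourings of the hypercube \cite{AKS,OS}. For $m\geq3$, the best exponential lower bound we know of follows from Kamp and Zuckerman's use of expander walks to extract randomness from symbol-fixing sources \cite{KZ}. It has base at most $m/(2\sqrt{m-1})$, which is about $1.06$ for $m=3$. We prove that the true base is $m-1$.

Section~\ref{sec:learn} deals with the second question. We give a necessary and sufficient condition on the patterns under which the generic conclusion of \cite{YWD} survives without complete records. We also show that with enough attributes, $m^d+1$ classes are necessary and sufficient. Section~\ref{sec:concl} lists what remains open, and three technical lemmas are proved in the appendices.

\section{Basic notions}
\label{sec:basic}
\subsection{Patterns and observations}
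There are $n$ attributes, and the $i$-th takes values in $\{0,\dots,m_i-1\}$, where $m_i\geq2$. The product of these sets is the set $\X$ of \emph{profiles}. For $S\subseteq\{1,\dots,n\}$ we write $m_S=\prod_{i\in S}m_i$, so $m_\emptyset=1$. The class takes values in a set $\Cl$ with $k\geq2$ elements. We denote the simplex of mass functions on $\Cl$ by $\Delta$, and its vertices by $e_c$, $c\in\Cl$.

The \emph{pattern} of a record is its set $R$ of missing attributes. Let $\Pt$ be the non-empty family of patterns that may occur. For $x\in\X$, let $\Gamma(x)$ consist of the $|\Pt|$ observations obtained from $x$ by replacing the entries in some $R\in\Pt$ by $\ast$. We put $\Gamma(U)=\bigcup_{x\in U}\Gamma(x)$ and $\Ob=\Gamma(\X)$. An observation $o$ with pattern $R$ has $m_R$ \emph{completions}, which form the set $\co=\{x\colon o\in\Gamma(x)\}$. In \cite{CZ} all patterns are allowed. Complete records are excluded when $\emptyset\notin\Pt$.

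Let $\Pt_{n,d}$ be the family of all sets of exactly $d$ attributes, where $1\leq d\leq n$. We say that the problem has \emph{type $(m,d)$} if all $m_i$ equal $m$, and $\Pt$ includes $\Pt_{n,d}$ but contains no smaller pattern.

\subsection{Models and conservative updating}
As in the discussion of testing in \cite{CZ}, the data come from a precise distribution. MDI then states that $p(c\vert x,o)=p(c\vert x)$. Accordingly, a \emph{model} is a pair $(\pi,\theta)$. Here $\pi$ is any mass function on the pairs $(x,o)$ with $o\in\Gamma(x)$, extended by zero to the other pairs. It describes both the attributes and the missing data mechanism. The \emph{class probabilities} $\theta$ consist of one $\theta_x\in\Delta$ for each $x\in\X$. All we can observe is
\begin{equation}
\label{eq:q}
q(c,o)=\sum_{x\in\co}\pi(x,o)\theta_x(c).
\end{equation}
We write $q(o)$ for the marginal, and $q_o\in\Delta$ for the distribution of the class given $o$ when $q(o)>0$.

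The conservative updating rule assigns to a gamble $f$ on $\Cl$ the lower prevision
\begin{equation*}
\underline{R}(f\vert o)=\min_{x\in\co}\sum_{c\in\Cl}f(c)\theta_x(c).
\end{equation*}
This is the lower envelope of the credal set $\mathcal{M}_\theta(o)=\conv\{\theta_x\colon x\in\co\}$. It is \emph{vacuous} when $\mathcal{M}_\theta(o)=\Delta$. Since $e_c$ is an extreme point of $\Delta$,
\begin{equation}
\label{eq:vertex}
e_c\in\mathcal{M}_\theta(o)\Leftrightarrow\theta_x=e_c\text{ for some }x\in\co.
\end{equation}

\subsection{Refutability}
A mass function $q$ on $\Cl\times\Ob$ is \emph{compatible} if it has the form~\eqref{eq:q} for some model. We call MDI \emph{refutable} if some $q$ is incompatible. The compatible mass functions form a compact set. So if MDI is refutable, then an open set of strictly positive $q$ is incompatible, and each of them is detected, with high probability, by a large enough sample.

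\begin{lemma}
\label{lem:basic}
A mass function $q$ is compatible if and only if there is some $\theta$ such that $q_o\in\mathcal{M}_\theta(o)$ whenever $q(o)>0$. If MDI is refutable, it remains so when patterns or classes are added.
\end{lemma}

\begin{proof}
Dividing Eq.~\eqref{eq:q} by $q(o)$ shows that the condition is necessary. Conversely, if each $q_o$ is a convex combination $\sum_{x\in\co}w_o(x)\theta_x$, take $\pi(x,o)=q(o)w_o(x)$. For the last statement, extend an incompatible $q$ by zero. Any $\theta$ that met the condition for the extension would meet it for $q$, after merging the new classes with an old one.
\end{proof}

In other words, the data are compatible with MDI exactly when, for some precise prior, all observed class frequencies lie within the bounds given by conservative updating.

\section{Refuting the irrelevance assumption}
\label{sec:refute}
We begin by showing that if the number of classes is unrestricted, then counting records and profiles, as we did for the clinic, settles the matter.

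\begin{theorem}
\label{theo:kraft}
If
\begin{equation}
\label{eq:kraft}
\sum_{R\in\Pt}\frac{1}{m_R}\leq1,
\tag{KI}
\end{equation}
then MDI is irrefutable for every $k$. Otherwise it is refutable for every $k\geq|\Pt|$.
\end{theorem}

\begin{proof}
Each profile completes exactly one observation of each pattern. So if \eqref{eq:kraft} holds, then for any $F\subseteq\Ob$,
\begin{equation*}
|F|=\sum_{o\in F}\sum_{x\in\co}\frac{1}{|\co|}\leq\Bigl|\bigcup_{o\in F}\co\Bigr|.
\end{equation*}
By Hall's marriage theorem we can choose distinct completions $x(o)\in\co$, $o\in\Ob$. Given $q$, put $\theta_{x(o)}=q_o$ whenever $q(o)>0$, choose the other $\theta_x$ arbitrarily, and apply Lemma~\ref{lem:basic}.

For the converse, take one class for each pattern. Let all $q(o)$ be positive, with $q_o=e_R$ when $o$ has pattern $R$. If $q$ is compatible, then by Eq.~\eqref{eq:vertex} each such $o$ has a completion $x(o)$ with $\theta_{x(o)}=e_R$. The profile $x(o)$ determines $R$, and therefore $o$. Hence $\sum_{R\in\Pt}|\X|/m_R=|\Ob|\leq|\X|$, which is \eqref{eq:kraft}. Lemma~\ref{lem:basic} takes care of larger $k$.
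\end{proof}

\subsection*{When conservative updating is vacuous}
With few classes there is a second obstacle to refutation. A map $\chi\colon\X\to\Cl$ is a \emph{polychromatic colouring} if it takes all $k$ values on $\co$ for every $o\in\Ob$. By Eq.~\eqref{eq:vertex}, such a map exists if and only if some $\theta$ makes conservative updating vacuous at every observation. In that case Lemma~\ref{lem:basic} shows that every $q$ is compatible.

The simplest example is
\begin{equation}
\label{eq:sum}
\chi(x)=x_1+\dots+x_n\bmod k,
\end{equation}
which is polychromatic if $k\leq1+\sum_{i\in R}(m_i-1)$ for all $R\in\Pt$. This already settles two cases.

\begin{corollary}
For $k=2$, MDI is refutable if and only if $\Pt$ contains $\emptyset$ and at least one other pattern. For $m$-valued attributes and $\Pt=\Pt_{n,1}$, it is refutable if and only if $n>m$ and $k>m$.
\end{corollary}

\begin{proof}
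For refutability, apply Theorem~\ref{theo:kraft} to a subfamily $\{\emptyset,R\}$ in the first case, and to $m+1$ singletons in the second, and then use Lemma~\ref{lem:basic}. In the remaining situations, either \eqref{eq:kraft} holds or the map \eqref{eq:sum} is polychromatic.
\end{proof}

Let $K_m(d)$ be the largest $k$ such that, for $m$-valued attributes, $\Pt_{n,d}$ has a polychromatic colouring for every $n\geq d$. We shall see in Section~\ref{sec:K} that it is finite. The next theorem says that with many attributes, the second obstacle is the only one left.

\begin{theorem}[Refutation threshold]
\label{theo:threshold}
Consider problems of type $(m,d)$. If $k\leq K_m(d)$, then MDI is irrefutable for every $n$. If $k>K_m(d)$, there are $n_1$ and $\eta>0$, depending only on $m$, $d$ and $k$, such that for all $n\geq n_1$ MDI is refutable, and the compatible mass functions make up at most a fraction $(1-\eta)^{m^{n-n_1}}$, by volume, of all mass functions on $\Cl\times\Ob$.
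\end{theorem}

\begin{proof}
A polychromatic colouring remains so when colours are merged or patterns are enlarged. This gives the first statement.

Let $k>K_m(d)$, and choose $n_0$ such that $\Pt_{n_0,d}$ has no polychromatic colouring. Take $n\geq n_0$ and, for the moment, $\Pt=\Pt_{n,d}$. We can draw an observation uniformly from $\Ob$ in two uniform steps: first choose $n-n_0$ attributes and their values, and then choose an observation of the other $n_0$ attributes. Whatever the outcome of the first step, any map $\chi\colon\X\to\Cl$ misses a colour on $\co$ for some outcome of the second. So $\chi$ misses a colour on at least $\delta|\Ob|$ observations, where $1/\delta=\binom{n_0}{d}m^{n_0-d}$.

Now give each $o\in\Ob$ an independent, uniformly random label $c(o)\in\Cl$. Say that $\chi$ \emph{fits} the labels if $c(o)\in\chi(\co)$ for all $o$. The expected number of maps that fit is at most
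\begin{equation*}
k^{m^n}\Bigl(1-\frac1k\Bigr)^{\delta|\Ob|}
\leq\exp\Bigl(m^n\Bigl[\ln k-\frac{\delta}{km^d}\binom{n}{d}\Bigr]\Bigr).
\end{equation*}
This is less than one for some $n=n_1$, so there are labels that no map fits. Let all $q(o)$ be positive, with $q_o=e_{c(o)}$. If $\theta$ met the condition of Lemma~\ref{lem:basic}, then by Eq.~\eqref{eq:vertex} any map that selects a most probable class under each $\theta_x$ would fit. Hence $q$ is incompatible.

For $\Pt_{n_1,d}$, the families $(q_o)_{o\in\Ob}$ that meet the condition of Lemma~\ref{lem:basic} therefore form a compact proper subset of $\Delta^{\Ob}$. Its relative volume is at most $1-\eta$ for some $\eta\in(0,1)$. Consider any problem of type $(m,d)$ with $n\geq n_1$. Fixing the values of the last $n-n_1$ attributes gives $m^{n-n_1}$ disjoint copies of the problem with $n_1$ attributes, and a compatible $q$ must meet the condition in each. If $q$ is uniformly distributed, then the $q_o$ are independent and uniform on $\Delta$. The bound follows.
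\end{proof}

\section{How many classes can missing attributes hide?}
\label{sec:K}
It remains to locate the threshold. Binary attributes behave quite differently from all others.

\begin{theorem}
\label{theo:K}
We have $K_2(d)=d+1$, and for $m\geq3$,
\begin{equation*}
\Bigl\lfloor\frac{(m-1)^d}{500\lceil d\log_2(m-1)\rceil^3\ln m}\Bigr\rfloor
\leq K_m(d)\leq\sum_{j=0}^d(m-1)^j\leq2(m-1)^d.
\end{equation*}
In particular, $K_m(d)^{1/d}\to m-1$ as $d\to\infty$, for every $m\geq2$.
\end{theorem}

The upper bound is a direct extension of the Ramsey argument used for the hypercube in \cite{AKS,CS,OS}. The new part is the lower bound.

\begin{proof}
Let $m\geq2$, and let $\chi$ be polychromatic for $\Pt_{n,d}$ with $k$ colours. For a set $J$ of $j\leq d$ attributes and a word $w\in\{1,\dots,m-1\}^j$, let $x(J,w)$ be the profile that spells $w$ in the positions $J$ and is zero elsewhere. Label $J$ with the function $w\mapsto\chi(x(J,w))$. The number of labels does not depend on $n$. If $n$ is large, Ramsey's theorem, applied for $j=1,\dots,d$ in turn, yields a set $R$ of $d$ attributes whose subsets of equal size have equal labels. Consider the observation with pattern $R$ and zeros elsewhere. The colour of a completion depends only on the word formed by its non-zero entries, so $k\leq\sum_{j=0}^d(m-1)^j$.

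For $m=2$ this bound is $d+1$, and the map \eqref{eq:sum} attains it. For $m\geq3$, the lower bound is the case $M=m$, $N=(m-1)^d$ of Theorem~\ref{theo:group} below.
\end{proof}

The construction works for attributes of different sizes too. Up to logarithmic factors, a missing attribute with $m_i$ values multiplies the number of classes that can be hidden by at least $m_i-1$.

\begin{theorem}
\label{theo:group}
Let $M\geq3$ and $N\geq2$ be integers such that $m_i\leq M$ for all $i$, and $\prod_{i\in R}(m_i-1)\geq N$ for all $R\in\Pt$. Let $L=\lceil\log_2N\rceil$. If $k\leq N/(500L^3\ln M)$, then there is a polychromatic colouring, and so MDI is irrefutable, whatever the number of attributes.
\end{theorem}

As in \cite{KZ}, we read a profile as a walk. We use a group in which small sets grow almost as fast as in a tree, but which is small enough for a random colouring to work. The general plan of first condensing and then applying a random map is also found in \cite{PR}.

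\begin{proof}
Apply Lemma~\ref{lem:group} of Appendix~\ref{app:group} with $r=3L^2$. It gives a group $G$ with $|G|\leq M^{120L^2}$, and elements $g_0,\dots,g_{M-1}$ of $G$, such that the sets $B_b=\{g_0,\dots,g_{b-1}\}$, $3\leq b\leq M$, satisfy
\begin{equation}
\label{eq:growth}
|EB_b|\geq\Bigl(1-\frac{1}{2L}\Bigr)(b-1)|E|
\end{equation}
for every non-empty $E\subseteq G$ with $|E|+|EB_b|\leq N$. Here we have used $\ln N\leq L$.

Call a subset of $G$ \emph{admissible} if it has the form
\begin{equation*}
h_0B_{b_1}h_1B_{b_2}\cdots B_{b_t}h_t,
\end{equation*}
where $1\leq t\leq L$, $h_j\in G$, $3\leq b_j\leq M$ and $\prod_j(b_j-1)\geq N$. There are at most $M^L|G|^{L+1}\leq M^{241L^3}$ admissible sets.

Each of them has at least $N/2$ elements. Indeed, let $E_0=\{h_0\}$ and $E_j=E_{j-1}B_{b_j}h_j$. The sizes $|E_j|$ do not decrease. So if $|E_t|<N/2$, then Eq.~\eqref{eq:growth} applies at every step, and gives $|E_t|\geq(1-\frac{1}{2L})^LN\geq N/2$, a contradiction.

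Choose $\psi\colon G\to\Cl$ uniformly at random. Since $k\leq N\leq M^{L^3}$, the probability that it misses a colour on some admissible set is at most
\begin{equation*}
M^{241L^3}ke^{-N/(2k)}\leq M^{242L^3}M^{-250L^3}<1.
\end{equation*}
Fix a $\psi$ that takes every value on every admissible set, and define
\begin{equation*}
\chi(x)=\psi(g_{x_1}g_{x_2}\cdots g_{x_n}).
\end{equation*}

Let $o$ have pattern $R$, and let $R'\subseteq R$ be minimal with $\prod_{i\in R'}(m_i-1)\geq N$. By minimality, $m_i\geq3$ for all $i\in R'$, and $2^{|R'|-1}<N$, so $1\leq|R'|\leq L$. Give the attributes in $R\setminus R'$ arbitrary values, and let those in $R'$ vary. The products $g_{x_1}\cdots g_{x_n}$ of these completions form an admissible set. Hence $\chi$ takes every value on $\co$.
\end{proof}

\subsection*{Some comments on the number of attributes}
For a problem of type $(m,d)$ with $k>m^d$, few attributes are needed. By Theorem~\ref{theo:kraft}, applied to $m^d+1$ of the patterns, MDI is refutable as soon as $\binom{n}{d}>m^d$.

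Close to $K_m(d)$, on the other hand, the number $n_1$ in Theorem~\ref{theo:threshold} is necessarily enormous. Suppose that $n\geq2$ and $k\leq m^d/(3d\ln(mn))$, and colour $\X$ at random. An observation with $d$ missing attributes misses a colour with probability at most $p=ke^{-m^d/k}\leq m^d(mn)^{-3d}$. It shares a completion with at most $(mn)^d$ such observations, itself included. As $ep(mn)^d<1$, the Lov\'asz local lemma \cite{AS} yields a polychromatic colouring. So refutation with $K_m(d)+1$ classes requires a number of attributes that is at least doubly exponential in $d$.

\section{Learning the class probabilities without complete records}
\label{sec:learn}
Suppose now that MDI holds. If the mechanism never changed, we could classify with $q_o$ directly. But a system is often used in an environment other than the one that supplied its data, and conservative updating then needs $\theta$.

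We call a model \emph{identified} if no other model yields the same $q$. Its \emph{class probabilities are identified} if all models that yield the same $q$ have the same $\theta$. `Almost all' refers to Lebesgue measure on the set of models. Only the true model is taken to be generic: its competitors are arbitrary.

\subsection*{Which patterns are enough}
Our first result characterises the families of patterns for which identification is possible at all.

\begin{theorem}
\label{theo:id}
Consider the condition
\begin{equation}
\label{eq:id}
\sum_{R\in\Pt}(m_{S\setminus R}-1)\geq m_S-1\quad\text{for all }S\subseteq\{1,\dots,n\}.
\tag{ID}
\end{equation}
If it holds and $k\geq|\X|$, then almost all models are identified. If it fails then, for every $k$, the class probabilities of almost all models are not identified.
\end{theorem}

The right-hand side of \eqref{eq:id} is the number of free parameters of a distribution of the attributes in $S$. The left-hand side adds up the same numbers for the parts of $S$ that the patterns reveal. The condition is trivially met when $\emptyset\in\Pt$, which is the case treated in \cite{YWD}. The linear algebra below is the classical rank condition for factor models with prescribed zeros \cite{AR}. Its reduction to \eqref{eq:id} is the work of Lemma~\ref{lem:atom} in Appendix~\ref{app:id}.

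\begin{proof}
Write Eq.~\eqref{eq:q} as $Q=\Pi\Theta$, where $\Pi$ is the $\Ob\times\X$ matrix with entries $\pi(x,o)$, and $\Theta$ has rows $\theta_x$.

Assume \eqref{eq:id}, and fix $x\in\X$. For $T\subseteq\X\setminus\{x\}$, Lemma~\ref{lem:atom} gives
\begin{equation*}
|\Gamma(T)\setminus\Gamma(x)|=|\Gamma(T\cup\{x\})|-|\Pt|\geq|T|.
\end{equation*}
By Hall's theorem, $\X\setminus\{x\}$ can be matched into $\Ob\setminus\Gamma(x)$. The corresponding minor of $\Pi$ is a non-zero homogeneous polynomial in $\pi$. So for almost all $\pi$, the following holds for every $x$:
\begin{equation}
\label{eq:rank}
\text{if $\Pi a$ vanishes outside $\Gamma(x)$, then $a_y=0$ for all $y\neq x$.}
\end{equation}
Applying this to two different profiles, we see that $\Pi$ has full column rank. Since $k\geq|\X|$, almost all $\Theta$ have full row rank, and then $Q$ has the same column space as $\Pi$, of dimension $|\X|$.

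Suppose that also $Q=\Pi'\Theta'$. The $|\X|$ columns of $\Pi'$ must span that same space, so $\Pi'=\Pi A$ for some matrix $A$. Column $x$ of $\Pi'$ vanishes outside $\Gamma(x)$, so $A$ is diagonal by \eqref{eq:rank}. Moreover $A\Theta'=\Theta$, and the rows of both $\Theta$ and $\Theta'$ sum to one. Hence $A$ is the identity.

Assume next that \eqref{eq:id} fails for $S$. Let $x$ be the zero profile, and let $T$ be the set of the other $m_S-1$ profiles that vanish outside $S$. Then $|\Gamma(T)\setminus\Gamma(x)|=\sum_R(m_{S\setminus R}-1)<|T|$. So there is a non-zero $a\in\mathbb{R}^T$ with $\sum_{y\in T}a_y\pi(y,o)=0$ for all $o\notin\Gamma(x)$. Put
\begin{gather*}
\pi'(x,o)=\pi(x,o)+\epsilon\sum_{y\in T}a_y\pi(y,o),\\
\pi'(y,o)=(1-\epsilon a_y)\pi(y,o),\qquad
\theta'_y=\frac{\theta_y-\epsilon a_y\theta_x}{1-\epsilon a_y}\qquad(y\in T),
\end{gather*}
and leave the other parameters unchanged. This preserves $q$. In almost all models, all parameters are positive and the $\theta_y$ are distinct. For small $\epsilon>0$, the pair $(\pi',\theta')$ is then a model with $\theta'\neq\theta$.
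\end{proof}

\subsection*{How many classes are enough}
Having as many classes as profiles is a heavy demand. For problems of type $(m,d)$ with enough attributes, we can find the exact number required, and it does not depend on $n$.

\begin{theorem}[Identification threshold]
\label{theo:few}
Consider a problem of type $(m,d)$. If $k\leq m^d$, then the class probabilities of almost all models are not identified. If $k>m^d$ and $n\geq16m^2d$, then the class probabilities of almost all models are identified; and if moreover $\Pt=\Pt_{n,d}$, then almost all models are identified.
\end{theorem}

Geometrically, we must recover the points $\theta_x$ from one point in each of the sets $\mathcal{M}_\theta(o)$. Local uniqueness for such `pinned subspace-incidence systems' is studied in \cite{STW}; here we need global uniqueness.

We shall use three standard facts about semialgebraic sets \cite{BCR}. Projections of such sets are semialgebraic, and have no greater dimension. If a projection of a set has dimension at most $a$, and its fibres have dimension at most $b$, then the set has dimension at most $a+b$. Finally, a set of less than full dimension is null.

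\begin{proof}
Let $s=m^d$, and suppose first that $k\leq s$. In almost all models, all parameters are positive, and each $o$ has $k$ completions whose $\theta_x$ form a basis of $\mathbb{R}^k$. For any $\theta'$ near $\theta$, we can solve Eq.~\eqref{eq:q} for new weights $\pi'(x,o)$ of these $k$ completions, leaving the other weights and $q$ unchanged. The new weights are positive by continuity, and summing Eq.~\eqref{eq:q} shows that $\pi'$ has total mass one. So $\theta$ is not identified.

Now let $k>s$ and $n\geq16m^2d$. It suffices to identify $\theta$ when $k=s+1$. Indeed, for any class $c$ we can merge the other classes into $s$ groups. This maps models to models, and the inverse image of a null set is null. So the case $k=s+1$ identifies every $\theta_x(c)$ for almost all models.

Let then $k=s+1$, so $\Delta$ has dimension $s$. We use only the set $\Ob_d$ of observations with exactly $d$ missing attributes. For $o\in\Ob_d$, let $H_o$ be the affine hull of $\{\theta_x\colon x\in\co\}$. By Lemma~\ref{lem:generic} in Appendix~\ref{app:id}, almost every $\theta$ has the following properties: each $H_o$ has dimension $s-1$, and
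\begin{equation}
\label{eq:miss}
|\{o\in\Gamma(x)\cap\Ob_d\colon z\notin H_o\}|>s^2
\quad\text{for all $x\in\X$ and $z\in\Delta\setminus\{\theta_x\}$.}
\end{equation}
Fix such a $\theta$. The weights $w_o(x)=\pi(x,o)/q(o)$, $x\in\co$, are the barycentric coordinates of $q_o$ in $H_o$. The family $w=(w_o)_{o\in\Ob_d}$ ranges over a product $W$ of simplices, and it is uniform on $W$ when $\pi$ is uniform.

Suppose that a model with class probabilities $\theta'\neq\theta$ yields the same $q$. Define $H'_o$ from $\theta'$ in the same way, so $q_o\in H'_o$. Let
\begin{equation*}
D=\{x\in\X\colon\theta'_x\neq\theta_x\},\qquad
F=\{o\in\Ob_d\colon H'_o\not\subseteq H_o\}.
\end{equation*}
By Eq.~\eqref{eq:miss}, each $x\in D$ completes more than $s^2$ members of $F$. Each of these has $s$ completions, so $|F|>s|D|$. For $o\in F$, the space $H'_o$ has dimension at most $s-1$ and differs from $H_o$, so it does not include $H_o$. The requirement $q_o\in H'_o$ therefore confines $w_o$ to a proper affine subspace.

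For given $D$ and $F$, consider the semialgebraic set of all pairs $(\theta',w)$ such that $\theta'$ gives rise to $D$ and $F$, and $q_o\in H'_o$ for all $o\in F$. In it, $\theta'$ varies in dimension at most $s|D|$. For each $\theta'$, the weights vary in dimension at most $\dim W-|F|$. So the set has dimension less than $\dim W$, and its projection on $W$ is null. There are finitely many choices of $D$ and $F$, and Fubini's theorem shows that $\theta$ is identified for almost all models.

Finally, let $k>s$ and $\Pt=\Pt_{n,d}$. For almost all $\theta$, the vectors $\theta_x$, $x\in\co$, are linearly independent for every $o$. Eq.~\eqref{eq:q} then determines $\pi$.
\end{proof}

If complete records supplied $\theta$, we would still need $m^d$ classes to solve Eq.~\eqref{eq:q} for the $m^d$ weights of an observation. For identifying the whole model, the price of having no complete records is therefore exactly one more class.

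\subsection*{Two examples}
Let the attributes be binary, and let three of them be missing from every record. With at most four classes, no data can refute MDI. With five to eight classes, MDI is refutable if there are enough attributes, but the class probabilities are almost never identified. With nine or more classes and at least $192$ attributes, the data almost always determine the class probabilities, the distribution of the attributes, and the missing data mechanism.

Next, take $m$-valued attributes and $\Pt=\Pt_{n,d}$ with $d$ comparable to $n$. The ratio of the two sides of \eqref{eq:id} is the average of $\binom{n-j}{d}$ over the non-zero profiles that vanish outside $S$, where $j$ is the number of non-zero entries. The distribution of $j\geq1$ is proportional to $\binom{|S|}{j}(m-1)^j$, and it increases with $|S|$ in the likelihood ratio order. So the average is smallest when $S$ contains all attributes, and \eqref{eq:id} reduces to
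\begin{equation*}
\binom{n}{d}(m^{n-d}-1)\geq m^n-1.
\end{equation*}
Consider ten binary attributes. If six are missing from every record, this reads $3150\geq1023$, so with enough classes almost all models are identified. If seven are missing, the sum in \eqref{eq:kraft} is $120/128$, and MDI cannot even be refuted, however many classes there are.

\section{Conclusions}
\label{sec:concl}
Hiding some attributes in every record does not by itself make the irrelevance assumption untestable. Incomplete records with different patterns share completions, and this can constrain the data enough to refute the assumption, or to determine the model. For problems of type $(m,d)$ with many attributes there are three regimes. Up to $K_m(d)$ classes, the suggestion in \cite{CZ} is correct, and any data can be explained by a prior for which conservative updating is vacuous. Above $K_m(d)$, the assumption excludes nearly all observable distributions. Above $m^d$, it also generically identifies the probabilities that the rule uses.

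Several questions remain. For $m\geq3$, our bounds on $K_m(d)$ differ by a factor of order $d^3$. We do not know the least number of attributes needed for refutation between $K_m(d)$ and $m^d$ classes, nor the least number of classes needed for identification under a general family that satisfies \eqref{eq:id}. Our results also concern distributions rather than finite samples. It would be useful to know how much data is needed when the prior is known to factorise according to a sparse Bayesian network.

\appendix
\section{A small group in which small sets grow}
\label{app:group}
This appendix supplies the group used in Theorem~\ref{theo:group}. The construction is that of Margulis \cite{Ma}, and the passage from large girth to the expansion of small sets is a familiar one. We rely on two published results. The first is Sanov's theorem \cite{Sa} that
\begin{equation*}
\alpha=\begin{pmatrix}1&2\\0&1\end{pmatrix}\quad\text{and}\quad
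\beta=\begin{pmatrix}1&0\\2&1\end{pmatrix}
\end{equation*}
freely generate a free group. The second is the bound of Alon, Hoory and Linial \cite{AHL}: a graph with average degree $\rho\geq2$ and no cycle of length at most $2r$ has at least $1+\rho\sum_{i=0}^{r-1}(\rho-1)^i$ vertices, and hence at least $(\rho-1)^r$.

\begin{lemma}
\label{lem:group}
For all integers $M\geq3$ and $r\geq1$, there are a group $G$ with $|G|\leq M^{40r}$ and elements $g_0,\dots,g_{M-1}$ of $G$ with the following property. If $E\subseteq G$ is non-empty, $3\leq b\leq M$, $B_b=\{g_0,\dots,g_{b-1}\}$ and $v=|E|+|EB_b|$, then
\begin{equation*}
|EB_b|\geq\Bigl(1-\frac{3\ln v}{2r}\Bigr)(b-1)|E|.
\end{equation*}
\end{lemma}

\begin{proof}
Let $G=\mathrm{SL}_2(\mathbb{Z}/M^{10r}\mathbb{Z})$, and let $g_a$ be the image in $G$ of $\alpha^a\beta\alpha^{-a}$. By Sanov's theorem these $M$ integer matrices are free generators. They and their inverses have maximum absolute row sum at most $3(2M-1)^2\leq M^5-1$. So a non-empty reduced word of length at most $2r$ in them differs from the identity by a non-zero matrix whose entries are less than $M^{10r}$ in absolute value. No such word is therefore trivial in $G$.

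Form a bipartite graph on disjoint copies of $E$ and $EB_b$, by joining $h\in E$ to $hg_a$ with an edge labelled $a$, for each $a<b$. It has $v$ vertices and $b|E|$ edges. Edges that meet have different labels, so a cycle spells a reduced word of the same length that is trivial in $G$. Hence there is no cycle of length at most $2r$.

The average degree $\rho=2b|E|/v$ is then at most $1+v^{1/r}\leq2v^{1/r}$. This follows from \cite{AHL} if $\rho\geq2$, and is obvious otherwise. Consequently
\begin{equation*}
v\geq b|E|v^{-1/r}\geq b|E|\Bigl(1-\frac{\ln v}{r}\Bigr).
\end{equation*}
Now subtract $|E|$, and use $b\leq\frac32(b-1)$.
\end{proof}

\section{Two lemmas on identification}
\label{app:id}
The first lemma adapts the method of atoms, which comes from the study of connectivity in vertex-transitive graphs \cite{Wa}.

\begin{lemma}
\label{lem:atom}
If \eqref{eq:id} holds, then $|\Gamma(U)|-|U|\geq|\Pt|-1$ for all non-empty $U\subseteq\X$.
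\end{lemma}

\begin{proof}
The function $\phi(U)=|\Gamma(U)|-|U|$ is submodular. It is invariant under every map $\sigma\colon\X\to\X$ that permutes the values of each attribute separately. Among the non-empty sets that minimise $\phi$, let $U$ be one of least size. We may assume that it contains the zero profile.

If $\sigma U$ meets $U$, then $\phi(U\cap\sigma U)+\phi(U\cup\sigma U)\leq2\phi(U)$. So $U\cap\sigma U$ is a minimiser too, and therefore $\sigma U=U$. View $\X$ as the group $\prod_i\mathbb{Z}/m_i\mathbb{Z}$. Taking for $\sigma$ the translations by elements of $U$, we find that $U$ is a subgroup.

Let $S$ be a minimal set of attributes such that projection on $S$ is injective on $U$. For each $i\in S$, there is then some $u\in U$ with $u_i\neq0$ and $u_j=0$ for all $j\in S\setminus\{i\}$. A permutation of the non-zero values of attribute $i$ fixes the zero profile, and so preserves $U$. We can therefore give $u_i$ any non-zero value. Since $U$ is a subgroup, its projection on $S$ is surjective, and $|U|=m_S$.

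The observations with pattern $R$ in $\Gamma(U)$ correspond to the points of the projection of $U$ on the complement of $R$. There are at least $m_{S\setminus R}$ of these. Hence $\phi(U)\geq\sum_{R\in\Pt}m_{S\setminus R}-m_S\geq|\Pt|-1$, by \eqref{eq:id}.
\end{proof}

The second lemma uses the notation of the proof of Theorem~\ref{theo:few}.

\begin{lemma}
\label{lem:generic}
Let $s=m^d$, $k=s+1$ and $n\geq16m^2d$. For almost every $\theta$, each $H_o$, $o\in\Ob_d$, has dimension $s-1$, and Eq.~\eqref{eq:miss} holds.
\end{lemma}

\begin{proof}
Fix $x$ and $\theta_x$. The vectors $v_y=\theta_y-\theta_x$, $y\neq x$, lie in a linear space of dimension $s$. Say that $T\subseteq\X\setminus\{x\}$ \emph{carries} a vector $u$ if $u$ is a linear combination of the $v_y$, $y\in T$, with all coefficients non-zero. We claim that the following hold almost everywhere.
\begin{enumerate}
\item[(a)] Any $s$ of the $v_y$ are linearly independent.
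\item[(b)] No $u\neq0$ is carried by each of $s$ sets $T_1,\dots,T_s$, of size at most $s-1$, such that every $T_j$ has an element $y_j$ outside $T_1\cup\dots\cup T_{j-1}$.
\end{enumerate}
Statement (a) is clear, and gives the dimension of $H_o$. For (b), fix the $T_j$ and $y_j$, and consider the pairs $(u,v)$ in which $u$ is a unit vector carried by all $T_j$. First choose $u$, with $s-1$ degrees of freedom. Then choose the $v_y$ with $y\notin\{y_1,\dots,y_s\}$, and then $v_{y_1},\dots,v_{y_s}$ in this order. Each $v_{y_j}$ lies in the span of $u$ and the $v_y$, $y\in T_j\setminus\{y_j\}$. These are at most $s-1$ vectors, all chosen earlier. So the pairs form a semialgebraic set of dimension at most $(s-1)+s(|\X|-1)-s$. This is less than the dimension of the space of all $v$, which proves (b).

Assume (a) and (b), and let $u=z-\theta_x\neq0$. For $R\in\Pt_{n,d}$, let $Y_R$ be the set of the $s-1$ profiles other than $x$ that agree with $x$ outside $R$. Call $R$ \emph{bad} if $z\in H_o$ for the observation $o\in\Gamma(x)$ with pattern $R$. In that case some non-empty $T_R\subseteq Y_R$ carries $u$.

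Choose bad patterns $R_1,R_2,\dots$ for as long as possible, in such a way that each $T_{R_j}$ has an element outside its predecessors. By (b), fewer than $s$ are chosen. Then $T_R\subseteq\bigcup_jY_{R_j}$ for every bad $R$. Call $R\in\Pt_{n,d}$ \emph{close} if $|R\cap R_j|\geq d/2$ for some $j$. A uniformly random $R$ includes a given set of $\ell$ attributes with probability at most $(d/n)^\ell$. So the fraction of close patterns is at most
\begin{equation*}
s\,2^d(d/n)^{d/2}\leq m^d2^d(4m)^{-d}\leq\tfrac12.
\end{equation*}

Let $R$ be bad but not close. Each $y\in T_R$ lies in some $Y_R\cap Y_{R_j}$, and so differs from $x$ in fewer than $d/2$ attributes. Therefore
\begin{equation*}
|T_R|\leq\sum_{\ell<d/2}\binom{d}{\ell}(m-1)^\ell\leq\frac{s}{2}.
\end{equation*}
The union of two such sets has at most $s$ elements, and both carry $u$, so by (a) they coincide. Take $y$ in this common set, and an attribute $i$ with $y_i\neq x_i$. Every pattern that is bad but not close contains $i$. Such patterns thus form a fraction at most $d/n\leq1/64$ of $\Pt_{n,d}$.

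It follows that at least $\frac{31}{64}\binom{n}{d}$ patterns are not bad. Since $\binom{n}{d}\geq(n/d)^d\geq16s^2$, this number exceeds $s^2$.
\end{proof}

\end{document}
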